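# Exact Robust Planning with State-Dependent Uncertainties: Two States Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust trajectory planning when each of $N_c$ scalar uncertain inputs is tied to the realized state by a rank-2 quadratic inequality. The admissible inputs form a union of $2^{N_c}$ polyhedra, and the known finite reformulation visits them all. We ask how many are needed to find every worst case of a given plan. For a plant with two states, no uncertainty feedthrough, and dynamics that stay invertible over the uncertainty range, at most $2N_c$ are needed. The convex hull of the reachable set then obeys the same vertex bound as under state-independent noise, although its edge directions depend on the plan. Robust planning is therefore solvable exactly in polynomial time for any number of such two-state axes. Each hypothesis is needed. In particular, we exhibit one fixed, time-invariant, invertible three-state plant for which checking a given plan is coNP-complete.

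## I. Introduction

A robust plan must satisfy its constraints under every admissible disturbance. When the size of a disturbance depends on the realized state, an early disturbance can enlarge the later ones, so the worst case cannot be found one time step at a time. Spada and Açıkmeşe [1] model this dependence by quadratic inequalities with rank-2 indefinite multipliers. They split the uncertainty set into $2^{N_c}$ polyhedral branches, where $N_c$ counts the scalar channels over the horizon, and dualize each branch. Their formulation is finite, but the number of branches doubles with every channel.

Other planning methods evaluate the uncertainty bounds along the nominal trajectory [2], [3], which changes the model. Optimization under decision-dependent uncertainty is NP-hard in general [4]. Linear state constraints see only the convex hull of the reachable set. For smooth systems that hull has been characterized by differential equations [5], which do not give a finite description.

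For parametric uncertainty, the hull is spanned by the corner scenarios [6] and can be propagated vertex by vertex [7]. The difficulty is to bound the number of vertices. Wu and He [8] prove polynomial bounds for special time-invariant switched systems, including pairs of $2\times2$ matrices that are binary or share an eigenvector. They prove NP-hardness when the dimension is part of the input. Bertsimas, Iancu and Parrilo [9] track a polygon with linearly many vertices, formed by a scalar state and its accumulated convex cost. Their disturbance is additive, and the cost does not feed back into the state. The determinant of a tridiagonal interval matrix also obeys an uncertain two-state recursion. Its range is computable in polynomial time for H-matrices [10], and the unrestricted problem is treated in [11].

In this paper, we ask how many branches of [1] matter for a given plan, and at which state dimension their number becomes exponential. For two states we prove a sharp linear bound. It allows time-varying matrices, arbitrary plans, and any number of channels per step, and it needs no stability, positivity or small-gain condition. The proof shows that each old vertex is responsible for a single arc of the new boundary. We deduce an exact polynomial-time planning algorithm. We then show that a third state, a loss of invertibility, or feedthrough between channels each brings exponentially many vertices and computational hardness. To our knowledge, the vertex bound, its converse, and hardness for a fixed invertible three-state plant are new.

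Sec. II states the problem. Sec. III proves the vertex bound and gives the algorithm, and Sec. IV shows that the hypotheses are needed. Secs. V and VI contain an example and conclusions.

### A. Notation

The unit circle is $\mathbb S$. We write $(r)_+=\max(r,0)$ and set $\operatorname{sgn}0=1$. A *polygon* is the convex hull of finitely many points of $\mathbb R^2$, possibly a point or a segment. Its vertex set is $V(\mathcal K)$ and its support function is $h_{\mathcal K}(y)=\max_{x\in\mathcal K}y^\top x$. The number of $y\in\mathbb S$ at which $h_{\mathcal K}$ is not differentiable is $e(\mathcal K)$. Thus $e(\mathcal K)=0$ for a point, and $e(\mathcal K)=|V(\mathcal K)|$ otherwise.

## II. Problem statement

As in [1], consider for $k=0,\dots,N$ the system

$$
x_{k+1}=A_kx_k+B_{u,k}u_k+B_{p,k}p_k,\qquad
q_k=C_kx_k+D_{u,k}u_k+D_{p,k}p_k. \tag{1}
$$

There are $n_c\ge1$ channels per step and $N_c=n_c(N+1)$ in total. Each channel satisfies

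$$
[q_k^j,\;p_k^j]\,M_k^j\,[q_k^j,\;p_k^j]^\top\ge0,
$$

with $M_k^j$ symmetric and indefinite. We take its $(2,2)$ entry to be negative, since otherwise $p_k^j$ is unbounded for a given $q_k^j$. Completing the square gives

$$
p_k^j=(\kappa_k^j+\gamma_k^j\delta_k^j)\,q_k^j,\qquad \delta_k^j\in[-1,1],
$$

where $\kappa_k^j$ and $\gamma_k^j>0$ depend only on $M_k^j$. Fixing the signs of all $q_k^j$ selects one of the $2^{N_c}$ *branches* of [1].

A *plan* is a vector $w=(x_0,u_0,\dots,u_N,\beta)$, where $\beta$ collects the constraint bounds. Plans range over a polytope $\mathcal W$. Except in Theorem IV.2(ii), we take $D_{p,k}=0$. Then (1) becomes

$$
x_{k+1}=\bar A_kx_k+a_k(w)+\sum_{j=1}^{n_c}\delta_k^j\,b_k^j\big((c_k^j)^\top x_k+d_k^j(w)\big), \tag{2}
$$

with $a_k$ and $d_k^j$ affine in $w$. States that the uncertainty does not reach, such as the reference trajectory in [1], can be absorbed into $a_k$ and $d_k^j$. They do not count toward the state dimension $n_x$. Complexity statements refer to rational data in (2), encoded in binary.

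Let $x_k(w,\delta)$ be the solution of (2). Each state constraint below acts at one time step.

> **Problem 1.** Minimize a convex function $\mathcal L(w)$ over $w\in\mathcal W$, subject to
> $$\alpha_i^\top x_{k_i}(w,\delta)\le\beta_i\qquad\text{for all }\delta\in[-1,1]^{N_c},\quad i=1,\dots,n_\beta .$$

**Assumption II.1 (invertibility).** For every $k$ and every $\delta\in[-1,1]^{n_c}$, the matrix

$$
A_k(\delta)=\bar A_k+\sum_j\delta^jb_k^j(c_k^j)^\top
$$

is nonsingular.

The assumption does not involve the plan. The determinant is affine in each $\delta^j$, so the assumption holds exactly when, for each $k$, the $2^{n_c}$ corner determinants share a strict sign. It holds for a sufficiently finely sampled plant, where $A_k(\delta)=I+O(\Delta t)$.

Define the reachable hull and the one-step map by

$$
\mathcal K_k(w)=\operatorname{conv}\{x_k(w,\delta):\delta\in[-1,1]^{N_c}\},
$$

$$
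F_k(x)=\bar A_kx+a_k+\sum_j\big|(c_k^j)^\top x+d_k^j\big|\,[-b_k^j,b_k^j].
$$

The next lemma is classical [6], [7]. It holds in every dimension and does not use Assumption II.1.

**Lemma II.2.** *The set $\mathcal K_k(w)$ is the convex hull of the points $x_k(w,\delta)$ with $\delta\in\{\pm1\}^{N_c}$. Moreover,*

$$
\mathcal K_{k+1}=\operatorname{conv}\bigcup_{x\in V(\mathcal K_k)}F_k(x). \tag{3}
$$

*Proof.* The state is affine in each coordinate of $\delta$ separately, so it is a convex combination of its corner values. For fixed $\delta_k$, the step (2) is affine in $x_k$ and commutes with taking convex hulls. This gives (3). ∎

## III. Exact approach via Polygon Propagation

We first study a single planar step, in a slightly more general form. Let

$$
F(x)=Ax+a+\sum_{j=1}^m\rho_j(x)\,\mathcal Z_j. \tag{4}
$$

Each $\mathcal Z_j$ is a polygon containing the origin. Each $\rho_j:\mathbb R^2\to[0,\infty)$ is convex, with all its subgradients in a compact convex set $\Gamma_j$. We suppose that

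$$
A+\sum_j\omega_jg_j^\top\ \text{ is nonsingular for all }\omega_j\in\mathcal Z_j,\ g_j\in\Gamma_j. \tag{5}
$$

The support function of $F(x)$ is

$$
\psi(x,y)=y^\top(Ax+a)+\sum_j\rho_j(x)\,h_{\mathcal Z_j}(y).
$$

It is convex in $x$, because $h_{\mathcal Z_j}\ge0$. For $g=(g_1,\dots,g_m)\in\prod_j\Gamma_j$, define

$$
G_g(y)=A^\top y+\sum_jh_{\mathcal Z_j}(y)\,g_j .
$$

We use the following mean-value property. If a convex function $f$ has subgradients $v$ at $x$ and $v'$ at $x'$, then

$$
v^\top(x'-x)\le f(x')-f(x)\le v'^\top(x'-x).
$$

Hence

$$
f(x')-f(x)=\bar v^\top(x'-x)\quad\text{for some }\bar v\in[v,v']. \tag{6}
$$

The first lemma adapts Rohn's unique-solvability theorem for absolute value equations [12].

**Lemma III.1.** *Each $G_g$ is a positively homogeneous homeomorphism of $\mathbb R^2$. Consequently, $y\mapsto G_g(y)/\|G_g(y)\|$ is a homeomorphism of $\mathbb S$.*

*Proof.* Homogeneity is immediate. The subgradients of $h_{\mathcal Z_j}$ lie in $\mathcal Z_j$. By (6), for any $y,y'$ there are $\omega_j\in\mathcal Z_j$ with

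$$
G_g(y')-G_g(y)=\Big(A+\sum_j\omega_jg_j^\top\Big)^{\!\top}(y'-y).
$$

The matrices in (5) form a compact set of nonsingular matrices, so $G_g$ is bi-Lipschitz. Its image is therefore closed, and it is open by invariance of domain. Thus $G_g$ is onto. A positively homogeneous bijection permutes the rays from the origin, which gives the last claim. ∎

Next we compare two starting points. For $x\ne x'$, let

$$
\mathcal A(x,x')=\{y\in\mathbb S:\psi(x',y)\ge\psi(x,y)\}.
$$

These are the directions in which $x'$ reaches at least as far as $x$.

**Lemma III.2.** *The set $\mathcal A(x,x')$ is a closed arc, and $\psi(x',y)=\psi(x,y)$ only at its two endpoints.*

*Proof.* By (6), there are $g_j\in\Gamma_j$ with $\rho_j(x')-\rho_j(x)=g_j^\top(x'-x)$. They do not depend on $y$. Therefore

$$
\psi(x',y)-\psi(x,y)=G_g(y)^\top(x'-x)\qquad\text{for all }y.
$$

So $\mathcal A(x,x')$ is the preimage of a closed half-circle under the homeomorphism of Lemma III.1. Equality holds exactly at the preimages of its endpoints. ∎

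Pairwise comparisons alone would still let one point be optimal on several separate arcs. To exclude this, we find a direction in which that point is the worst of all.

**Lemma III.3.** *Let $x$ be a vertex of a polygon $\mathcal K$. The arcs $\mathcal A(x,x')$, for $x'\in\mathcal K\setminus\{x\}$, have a common point.*

*Proof.* Since $x$ is a vertex, some $\nu\ne0$ satisfies $\nu^\top(x'-x)>0$ for all $x'\in\mathcal K\setminus\{x\}$. Let $g_j$ be a subgradient of $\rho_j$ at $x$. By Lemma III.1, there is $y^*\in\mathbb S$ for which $G_g(y^*)$ is a positive multiple of $\nu$. The subgradient inequality and $h_{\mathcal Z_j}(y^*)\ge0$ give

$$
\psi(x',y^*)-\psi(x,y^*)\ge G_g(y^*)^\top(x'-x)>0. \qquad ∎
$$

### A. Reduction of exponentially many branches to linearly many

For constant $\rho_j$, the set $F(\mathcal K)$ is a Minkowski sum, and numbers of edges at most add. The next lemma shows that this bound survives state dependence.

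**Lemma III.4.** *Under (5), for every polygon $\mathcal K$, the set $\mathcal K^+=\operatorname{conv}F(\mathcal K)$ is a polygon and*

$$
e(\mathcal K^+)\le e(\mathcal K)+\sum_je(\mathcal Z_j).
$$

*Proof.* Convexity of $\psi$ in $x$ gives

$$
h_{\mathcal K^+}(y)=\max_{x\in V(\mathcal K)}\psi(x,y). \tag{7}
$$

Thus $\mathcal K^+$ is the hull of finitely many polygons. Let $\mathcal E\subset\mathbb S$ be the set of directions where some $h_{\mathcal Z_j}$ is not differentiable. Then $|\mathcal E|\le\sum_je(\mathcal Z_j)$, and every $\psi(x,\cdot)$ is differentiable on $\mathbb S\setminus\mathcal E$. This settles the case where $\mathcal K$ is a point.

Otherwise, a vertex $x$ is the unique maximizer in (7) exactly on

$$
\mathcal Y(x)=\mathbb S\setminus\bigcup_{x'\in V(\mathcal K)\setminus\{x\}}\mathcal A(x,x').
$$

By Lemmas III.2 and III.3, the union is nonempty, closed and connected. Hence $\mathcal Y(x)$ is empty or a single open arc.

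The sets $\mathcal Y(x)$ are disjoint. They cover all but finitely many directions, because each pair of vertices ties only twice. If $r$ disjoint open arcs have finite complement in the circle, that complement has exactly $r$ points. So at most $e(\mathcal K)$ directions are uncovered.

On the open cone spanned by $\mathcal Y(x)$ we have $h_{\mathcal K^+}=\psi(x,\cdot)$. Therefore $h_{\mathcal K^+}$ can fail to be differentiable only at an uncovered direction or in $\mathcal E$. ∎

We now state the main theorem.

**Theorem III.5.** *Let $n_x=2$ and let Assumption II.1 hold. For every plan $w$ and every $k\ge1$, the polygon $\mathcal K_k(w)$ has at most $2n_ck$ vertices, and this bound is sharp. In particular, for each plan there is a set of at most $2N_c$ branches that contains a worst case for every convex function of $x_{N+1}$.*

*Proof.* The map $F_k$ has the form (4), with

$$
\mathcal Z_j=[-b_k^j,b_k^j],\qquad \rho_j(x)=|(c_k^j)^\top x+d_k^j|,\qquad \Gamma_j=[-c_k^j,c_k^j].
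$$

For these data, (5) is Assumption II.1. Since $e(\mathcal K_0)=0$ and $e(\mathcal Z_j)\le2$, Lemmas II.2 and III.4 give $e(\mathcal K_k)\le2n_ck$. Equality holds when $\bar A_k=I$, $c_k^j=0$, $d_k^j=1$, and the $b_k^j$ are nonzero and pairwise nonparallel.

A convex function attains its maximum over $\mathcal K_{N+1}$ at a vertex. Each vertex is reached by an admissible input sequence, and we select one branch containing that sequence. ∎

**Remark III.6 (higher rank).** Lemma III.4 also covers a scalar input with a vector measurement, $|p-\kappa^\top q|\le\|Lq\|_2$. This is a quadratic inequality whose multiplier may have any rank. Under (5), the reachable hull is still a polygon with at most $2N_c$ vertices, although the bounds are curved.

### B. Polynomial-time planning

The relevant scenarios change with the plan. For example, if $x_{k+1}=x_k+\delta_ku_k$ and $x_0=0$, the robust constraint $x_{N+1}\le1$ reads $\sum_k|u_k|\le1$. This set has $2^{N+1}$ facets. We therefore use Theorem III.5 to generate violated constraints as they are needed.

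Call a plant *split* if its state is a concatenation of two-state blocks, each obeying (2) and Assumption II.1 with its own channels. The number of blocks is arbitrary. The blocks may share controls, and the constraints and the objective may couple them.

We use the following result of Jain [13], which rests on the ellipsoid method and Diophantine approximation [14].

> Suppose a convex set in $\mathbb R^n$ is given by a strong separation oracle and contains a rational point of encoding length at most $\varphi$. Then a point of the set can be found in oracle-polynomial time in $n$ and $\varphi$.

**Theorem III.7.** *For a split plant and a given plan, the reachable hulls of all blocks at all times can be computed in $O(N_c^2\log(2N_c))$ arithmetic operations. If $\mathcal L$ is linear or convex quadratic, one can find an exact optimal plan for Problem 1, or decide that the problem is infeasible, in polynomial time.*

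*Proof.* Apply (3) to each block. The sets $F_k(x)$ are sums of segments whose directions do not depend on $x$. After these directions are sorted, at most $2n_c$ points spanning $F_k(x)$ can be listed in $O(n_c)$ operations. By Theorem III.5, one step takes the hull of $O(n_cN_c)$ points. Summing over steps and blocks gives the operation count.

Each listed point equals $x_k(w,\delta)$ for a corner $\delta$, which we recover by storing predecessors. These points come from sums of products of at most $N+1$ rational matrices, so their encoding lengths are polynomial.

By Lemma II.2, the feasible set $\mathcal F$ is the polytope cut from $\mathcal W$ by

$$
\alpha_i^\top x_{k_i}(w,\delta)\le\beta_i,\qquad\delta\in\{\pm1\}^{N_c}. \tag{8}
$$

Each inequality is affine in $w$ and has polynomial encoding length. The blocks have independent channels, so the largest left side in (8) is the sum of the block maxima. Inspecting the computed vertices thus either confirms (8) or returns a violated inequality. This gives a polynomial-time strong separation oracle for $\mathcal F$.

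Suppose $\mathcal F=\{w:Hw\le h\}$ is nonempty. By the optimality conditions and Carathéodory's theorem, there is a set $I$ of at most $\dim w$ rows for which the system

$$
Hw\le h,\qquad H_Iw=h_I,\qquad \nabla\mathcal L(w)+H_I^\top\mu=0,\qquad\mu\ge0
$$

is solvable. Every solution is optimal. The system is linear, has at most $2\dim w$ unknowns, and has rows of polynomial length. So it has a solution of polynomial length, regardless of the number of rows [15, Ch. 10].

For rational $\ell$, the set $\{w\in\mathcal F:\mathcal L(w)\le\ell\}$ is therefore empty or contains a point of polynomial length. It has a separation oracle, using gradient cuts for $\mathcal L$. Running Jain's algorithm up to its time bound and checking the output decides which case holds. A large $\ell$ decides feasibility. Bisection and continued fractions give the rational optimal value, and a last call at that value returns an optimal plan. ∎

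**Remark III.8 (interval determinants).** The leading principal minors of a tridiagonal matrix satisfy $f_k=\theta_kf_{k-1}-\pi_kf_{k-2}$. Here $\theta_k$ is a diagonal entry and $\pi_k$ is a product of two off-diagonal entries. For independent interval entries, this is a two-state, two-channel system whose step determinant is $\pi_k$. So if no interval on the sub- or superdiagonal contains zero, the exact determinant range in order $n$ is computable in $O(n^2\log n)$ operations. The H-matrix condition of [10] is not needed in this case.

### C. Complete algorithm

**Algorithm 1: Exact robustness test for a plan $w$**

1. For each block, set $V_0=\{x_0\}$.
2. For $k=0,\dots,N$, list the vertices of $F_k(x)$ for all $x\in V_k$. Let $V_{k+1}$ be the vertex set of their hull, and store predecessors.
3. For each constraint $i$, maximize each block's part of $\alpha_i^\top x$ over its set $V_{k_i}$, and add the maxima.
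4. If a sum exceeds $\beta_i$, trace back its $\delta$ and return inequality (8). Otherwise report that $w$ satisfies the state constraints robustly.

The output is correct even without Assumption II.1. A step that violates the assumption multiplies the vertex count by at most $2n_c$. With $r$ such steps in a block, there are at most $(2n_c)^r\,2N_c$ vertices.

## IV. Limits of the reduction

We first show that invertibility is exactly what separates additive from multiplicative growth in one step, provided no corner matrix is singular. We drop the time index.

**Theorem IV.1.** *Let $n_x=2$. Suppose $A(\delta)$ is nonsingular at every corner of $[-1,1]^{n_c}$ but singular somewhere in that cube. Then for every $v\ge3$ there are offsets $d^j$ and a polygon $\mathcal K$ with $v$ vertices such that $\operatorname{conv}F(\mathcal K)$ has at least $2v-2$ vertices.*

*Proof.* The determinant is multi-affine, so it takes both signs at corners. It therefore changes sign between two adjacent corners, say $\bar\delta$ and its neighbor in coordinate 1. In particular $b^1\ne0$.

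Let $J$ be the set of channels with $b^j=\chi_jb^1$ for some scalar $\chi_j$. Freeze $\delta^j=\bar\delta^j$ for $j\notin J$. The remaining perturbation has rank at most one, so the determinant is affine in $(\delta^j)_{j\in J}$. Its maximum and minimum have opposite signs and are attained at antipodal corners $\pm\hat\delta$.

Take a unit vector $y_0\perp b^1$, and note that $(b^j)^\top y_0\neq0$ for $j\notin J$. Define

$$
\varsigma_j=\begin{cases}\hat\delta^j\operatorname{sgn}\chi_j,&j\in J,\\ \bar\delta^j\operatorname{sgn}((b^j)^\top y_0),&j\notin J,\end{cases}
\qquad
G(y)=\bar A^\top y+\sum_j\varsigma_j|(b^j)^\top y|\,c^j .
$$

Near $y_0$, the map $G$ is linear on each side of the ray through $y_0$. Its two matrices are the transposes of the two corner matrices just found. They have opposite orientations, so $G$ folds both sides onto one side of the ray through $G(y_0)$. Hence some narrow open sector $\Sigma$ is the image of each of two disjoint open sectors. On each of them, $G$ is linear and invertible and every $|(b^j)^\top y|$ is linear.

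Choose $\mathcal K$ with $v-1$ outer edge normals in $\Sigma$ and one closing edge. Choose $d^j$ so that $\varsigma_j((c^j)^\top x+d^j)\ge0$ on $\mathcal K$. The support function of $\operatorname{conv}F(\mathcal K)$ is then

$$
h_{\mathcal K}(G(y))+y^\top a+\sum_j\varsigma_jd^j|(b^j)^\top y| .
$$

It has $v-1$ directions of nondifferentiability in each of the two sectors. ∎

Next we remove one hypothesis of Theorem III.5 at a time. *Plan verification* is the problem of deciding whether a given plan robustly satisfies one linear terminal constraint. It is the feasibility question in Problem 1 when $\mathcal W$ is a single point. For all systems below, the state is multi-affine in $\delta$. A violating corner is thus a certificate, and the problem lies in coNP.

We reduce from Subset Sum and Partition [16], with positive integer weights $\lambda_1,\dots,\lambda_n$, total $\Lambda$, and, for Subset Sum, an integer target $1\le T\le\Lambda$. Part (i) below is a variant of known reflection constructions [17], [18] and is included for completeness; compare also [11].

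**Theorem IV.2.**

1. *(i) With two states and one channel per step, but without Assumption II.1, the terminal hull can have $2^{N_c}$ vertices, and plan verification is coNP-complete.*
2. *(ii) With two states, two channels per step and strictly triangular $D_{p,k}$, the terminal hull can have at least $2^{N_c/2}$ vertices, and plan verification is coNP-complete. This holds even if every step has determinant one for every $\delta$.*
3. *(iii) With three states, one channel per step and Assumption II.1, the terminal hull can have at least $2^{N_c/2}$ vertices.*

*Proof.* All systems start at the origin. Constant terms are supplied by fixed controls.

(i) Consider

$$
(t,z)^+=(t,z)+\theta\,(a_k-2t)\,(1,-a_k),\qquad\theta\in[0,1].
$$

At $\theta=0$ the step is the identity. At $\theta=1$ it sends $t$ to $a_k-t$ and preserves $z+t^2$. All corner trajectories therefore stay on the parabola $z=-t^2$. For $a_k=2^{k+1}-1$, the terminal values of $t$ are $0,1,\dots,2^{N_c}-1$, and each gives a vertex.

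For hardness, use two steps per weight, with constants $3^i\Lambda$ and $3^i\Lambda+\lambda_i$. Applying both reflections adds $\lambda_i$ to $t$. At any corner, the terminal value has the form

$$
t=\sum_i(\epsilon_i3^i\Lambda+\epsilon_i'\lambda_i),\qquad \epsilon_i,\epsilon_i'\in\{0,\pm1\},
$$

where $\epsilon_i\ne0$ exactly when one reflection of pair $i$ is applied without the other. If this happens for some pair, then $|t|\ge2\Lambda$. Otherwise $t$ is a subset sum, and every subset sum occurs. At corners, $z+2Tt=T^2-(t-T)^2$. So $z+2Tt\le T^2-1$ holds robustly exactly when no subset sums to $T$.

(ii) Use one step per weight, with $|p^j|\le|q^j|$ and

$$
q^1=1,\quad q^2=\Lambda p^1-t,\qquad t^+=t+\lambda_ip^1,\quad z^+=z+2\lambda_i(p^2-\Lambda)-\lambda_i^2 .
$$

For fixed $\delta$, the step matrix is triangular with unit diagonal. At a corner, $p^1=\pm1$ and $|t|\le\Lambda$, so $|q^2|=\Lambda-p^1t$. It follows that

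$$
z^++(t^+)^2\le z+t^2,
$$

with equality when $p^2=|q^2|$. The terminal hull thus lies in $\{z\le-t^2\}$ and contains $(t,-t^2)$ for every signed sum $t=\sum_i\pm\lambda_i$. For $\lambda_i=2^i$, these are $2^n$ distinct vertices. In general, $z\le-1$ holds robustly exactly when no signed sum is zero.

(iii) Add a state $s$, and replace each step of (ii) by two steps with $|p|\le|q|$:

$$
\begin{aligned}
q&=1, & s^+&=\varepsilon s+\Lambda p-t,\qquad t^+=t+\lambda_ip;\\
q&=s, & z^+&=z+2\lambda_i(p-\Lambda)-\lambda_i^2 .
\end{aligned}
$$

Unlisted states are unchanged. The two determinants are $\varepsilon$ and $1$, so Assumption II.1 holds for $\varepsilon>0$.

At $\varepsilon=0$, the $(t,z)$-projection of the terminal hull is the polygon of (ii). This projection is continuous in $\varepsilon$ in the Hausdorff metric. A limit of polygons with fewer than $2^n$ vertices has fewer than $2^n$ vertices. So for $\lambda_i=2^i$ and small $\varepsilon>0$, the projection has at least $2^n$ vertices, and so does the hull. ∎

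These constructions write the instance into time-varying matrices. With three states, the plan alone can carry it. Consider the fixed plant

$$
\begin{aligned}
s^+&=\tfrac12s+p^1, & q^1&=u^1,\\
t^+&=t+p^2, & q^2&=u^2-s,\\
z^+&=\tfrac12z+p^3+p^4, & q^3&=u^3+s+t,\qquad q^4=u^4+\tfrac32z .
\end{aligned} \tag{9}
$$

It starts at the origin, and each channel satisfies $p^j(q^j-p^j)\ge0$. Every $A(\delta)$ is triangular with diagonal entries at least $\tfrac12$, so Assumption II.1 holds.

**Theorem IV.3.** *For the plant (9), it is coNP-complete to decide whether given $u_0,\dots,u_N$ and $\beta$ robustly satisfy $t_{N+1}+z_{N+1}\le\beta$.*

The proof is in the Appendix.

## V. Numerical Example

Consider one axis of the rendezvous model of [1], with position $r$, velocity $v$, and an invertible coasting matrix $\Phi_k$. The applied impulse is

$$
\Delta v_k+K_k(r_k-r_k^{\rm ref})+K_kp_k,\qquad |p_k|\le\gamma|r_k-r_T| .
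$$

Then

$$
A_k(\delta)=\Phi_k\begin{bmatrix}1&0\\K_k(1+\gamma\delta)&1\end{bmatrix}.
$$

Its determinant is $\det\Phi_k$, so Assumption II.1 holds for all gains and all $\gamma$. Theorem III.7 therefore covers the out-of-plane Clohessy–Wiltshire motion. It also covers three-axis double integrators with per-axis feedback and errors, under arbitrary polyhedral keep-in zones. It does not cover the coupled in-plane example of [1], which has four states.

The following instance can be checked by hand. Take a double integrator with unit steps, $K_k=-1$ and $\gamma=\tfrac12$. Let the reference pass the target at constant speed, with $d_k=r_k^{\rm ref}-r_T=-16,-8,0,8$ for $k=0,\dots,3$. The error $\xi_k=r_k-r_k^{\rm ref}$ satisfies

$$
\xi_{k+1}=\xi_k-\xi_{k-1}-p_k,\qquad |p_k|\le\tfrac12|\xi_k+d_k|,\qquad \xi_{-1}=\xi_0=0 .
$$

Algorithm 1 gives the following hulls.

| $k$ | Vertices $(\xi_k,\xi_{k-1})$ | Count | Bound $2k$ | Branches |
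|---|---|---|---|---|
| 1 | $(\pm8,0)$ | 2 | 2 | 2 |
| 2 | $(8,8)$, $(0,-8)$, $(-16,-8)$ | 3 | 4 | 4 |
| 3 | $(\pm4,8)$, $(8,0)$, $(0,-16)$, $(-16,-16)$ | 5 | 6 | 8 |
| 4 | $(\pm4,-16)$, $(20,0)$, $(16,8)$, $(0,8)$, $(-10,4)$, $(-14,-4)$ | 7 | 8 | 16 |

The exact range of $\xi_4=p_0-p_2-p_3$ is $[-14,20]$. Evaluating the bounds at the reference gives $[-12,12]$, which is unsafe. Replacing each bound by its largest reachable value gives $[-24,24]$, which is conservative. For 100 impulses, Theorem III.5 leaves at most 200 vertices in place of $2^{100}$ branches.

## VI. Conclusion

For invertible two-state plants without uncertainty feedthrough, state dependence does not raise the worst-case vertex count of the reachable hull. At most $2N_c$ branches are needed for the terminal state of any plan, and exact robust planning takes polynomial time for any number of dynamically decoupled axes. Dropping any one hypothesis makes plan verification coNP-complete, and with three states this happens for a single fixed plant.

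The hardness proofs use binary-encoded numbers, so they do not exclude efficient approximation. The planning algorithm uses a separation oracle, and we report no timing experiments. We do not know whether the two-state problem also has an exact linear program of polynomial size.

## Appendix: Proof of Theorem IV.3

We reduce from Subset Sum. The state $s$ stores the current binary choice, $t$ accumulates the rejected weights, and $z$ accumulates a quadratic function of the choices.

### A. Construction of the plan

Let $m$ be the least integer with $Q=2^m>\Lambda$. Write $\lambda_i=\sum_{l=0}^{m-1}\lambda_{i,l}2^l$ in binary, and put

$$
\Lambda_i=\sum_{j\le i}\lambda_j,\qquad P=4m+6,\qquad \sigma_h=2^{2m+2-h},\qquad\Omega=24Q^3 .
$$

The plan has $n$ rounds of $P$ steps. At step $h=0,\dots,P-1$ of round $i$, the controls are as follows.

| Control | Value | When | Otherwise |
|---|---|---|---|
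| $u^1$ | $\sigma_1$ | $h=0$ | $0$ |
| $u^2$ | $\sigma_h$ | $\sigma_h=2^l$ with $0\le l<m$ and $\lambda_{i,l}=1$ | $0$ |
| $u^3$ | $2Q+T-\tfrac12\lambda_i-\Lambda_{i-1}-\sigma_h$ | $1\le h\le m$ and $\lambda_{i,m-h}=1$ | $-\Omega$ |
| $u^4$ | $0$ | $h<P/2$ | $-\Omega$ |

Define $\beta$ by

$$
2Q\beta=2Q\Lambda+\tfrac12T^2-\tfrac14 .
$$

The plan has polynomial encoding length.

### B. Evaluation of the worst case

**Reduction to binary choices.** By Lemma II.2, we may assume that $p^1=\tau_i\sigma_1$ at step $0$ of round $i$, with $\tau_i\in\{0,1\}$. At all other steps $p^1=0$. These choices fix the trajectory of $s$.

Always $p^j\le(q^j)_+$, and equality is admissible. The resulting upper bounds on $t^+$ and $z^+$ are nondecreasing in $t$ and $z$. For given $\tau$, the choice $p^j=(q^j)_+$ for $j=2,3,4$ therefore maximizes both $t$ and $z$ at all times.

We compute this trajectory by setting $p^j=0$ whenever $u^j=-\Omega$, and verify below that $q^j\le0$ at those steps. All three states are nonnegative along it. Put $S_i=\sum_{j\le i}\lambda_j\tau_j$ and $\eta=2^{1-P}$.

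**The state $s$.** At step $h\ge1$ of round $i$, we have $s=\tilde\tau_i\sigma_h$, where $\tilde\tau_0=0$ and $\tilde\tau_i=\tau_i+2^{-P}\tilde\tau_{i-1}$. Hence $0\le\tilde\tau_i-\tau_i\le\eta$.

**The state $t$.** If $u^2=0$, then $p^2=0$. If $u^2=\sigma_h$, then $p^2=\sigma_h(1-\tilde\tau_i)_+$, and this occurs only for $h\ge m+3$. So round $i$ adds $\lambda_i(1-\tilde\tau_i)_+$ to $t$. During its steps $1,\dots,m$, the state $t$ is within $\eta Q$ of $\Lambda_{i-1}-S_{i-1}$. The terminal $t$ is within $\eta Q$ of $\Lambda-S_n$.

**The state $z$.** Let

$$
R_i=2Q+T-\tfrac12\lambda_i-S_{i-1}\in[0,3Q].
$$

At a step with $1\le h\le m$ and $\lambda_{i,m-h}=1$, the measurement $q^3$ differs from $(\tau_i-1)\sigma_h+R_i$ by at most $\eta(\sigma_1+Q)\le3\eta Q^2$. At such a step $\sigma_h\ge4Q$, so

$$
|p^3-\tau_iR_i|\le3\eta Q^2 .
$$

Channel 4 makes $z$ double at each of the first $P/2$ steps of a round and halve at each of the others. The old value of $z$ is thus carried through the round unchanged. An input $p^3$ at step $h\le m$ reaches the end of the round with the factor $2^{-h-1}=2^{m-h}/(2Q)$. Summing over the bits of each $\lambda_i$ gives

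$$
\Big|2Q\,z_{N+1}-\sum_i\lambda_i\tau_iR_i\Big|\le3\eta Q^3 .
$$

**The inactive channels.** We have $s+t\le4Q^2+Q\le\Omega$. The bound $p^3\le3Q+1$ gives $z\le2Q$ at the end of every round. Hence $z\le2^{P/2}\cdot2Q=16Q^3$ throughout, and $\tfrac32z\le\Omega$. So $q^j\le0$ whenever $u^j=-\Omega$, as claimed.

**The terminal value.** Since $\sum_i\lambda_i\tau_i(S_{i-1}+\tfrac12\lambda_i)=\tfrac12S_n^2$,

$$
2Q(\Lambda-S_n)+\sum_i\lambda_i\tau_iR_i=2Q\Lambda+\tfrac12T^2-\tfrac12(S_n-T)^2 .
$$

The quantity $2Q(t_{N+1}+z_{N+1})$ differs from this by at most

$$
2\eta Q^2+3\eta Q^3\le4\eta Q^3=2^{-m-3}\le\tfrac1{16}.
$$

If some subset sums to $T$, its indicator $\tau$ gives $2Q(t_{N+1}+z_{N+1})\ge2Q\beta+\tfrac3{16}$, and the constraint is violated. Otherwise $(S_n-T)^2\ge1$ for every $\tau$, so $2Q(t_{N+1}+z_{N+1})\le2Q\beta-\tfrac3{16}$. The plan is therefore robust exactly when the Subset Sum instance has no solution. Membership in coNP was noted in Sec. IV. ∎
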